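# The Critical Width of Neural Operators Trained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many neurons a two-layer neural operator needs for gradient descent (GD) to reach the rate $n^{-r/(2r+b)}$, where $r$ and $b$ are the source and capacity exponents of its neural tangent kernel (NTK). With $T=n^{1/(2r+b)}$, the critical width is $T^{\omega}$, where
$$\omega=\max\{2-2r,\;1+b(2r-1),\;2r+b-1\}.$$
A width of order $T^\omega\log^2T$ suffices, whatever the feature dimension. We construct examples showing that the exponent cannot be lowered, even if an oracle chooses the stopping time. For $r<1/2$ the obstruction is nonlinear: training switches off the neurons that are needed to fit the target, and GD is trapped forever. In this range the neural operator needs polynomially more neurons than its own linearization.

## 1 Introduction

Neural operators learn maps between function spaces and serve as surrogates for solvers of partial differential equations (Kovachki et al., 2023). The cost of training and evaluating them grows with their width. We ask for the smallest width at which GD keeps the statistical guarantee of the infinitely wide model.

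**Neural operators in the NTK regime.** Nguyen and Mücke (2024) extend the NTK of Jacot et al. (2018) to two-layer neural operators. From $n$ input functions, $T=n^{1/(2r+b)}$ steps of GD give the error $T^{-r}$, the classical rate of kernel regression (Caponnetto and De Vito, 2007). Their Theorem 3.5 assumes that the weights stay near the initialization. Their Corollary 3.8 verifies this, up to logarithms, for widths $M\gtrsim d^2T^{2r}$ if $r\ge1/2$ and $M\gtrsim d^2T^{5-8r}$ if $r<1/2$. Here $d$ is the feature dimension. For ordinary networks, Nguyen and Mücke (2023) obtain the exponents $2r$ and $3-4r$. These works contain no lower bounds on the width, and Nguyen and Mücke (2026) ask whether the factor $d^2$ can be reduced.

**Random features.** More is known about the linearized model. Rudi and Rosasco (2017) show that $T^{1+b(2r-1)}\log T$ features suffice for ridge regression when $r\in[1/2,1]$. Lanthaler and Nelsen (2023) treat vector-valued features, and Wang (2026) treats misspecified problems. For general spectral methods, Nguyen and Mücke (2026) obtain the exponents $1$, $1+b(2r-1)$ and $2r$ for $r<1/2$, $r\in[1/2,1]$ and $r>1$, respectively. Avron et al. (2017) use rarely sampled frequencies to prove lower bounds for spectral approximation. The closest sharp result is that of Defilippis et al. (2024), for ridge regression with concentrated eigenfunctions. Their bias term, $T^{b-1}/M$ in our notation, already leads to the expression $2r+b-1$ for $r\in[1/2,1]$. None of these results bounds the error of a trained network from below, since its features move.

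**Departures from the linearized model.** Corrections of order $1/M$ to the tangent kernel were found by Huang and Yau (2020) and Dyer and Gur-Ari (2020). Holzmüller and Steinwart (2022) and Boursier and Flammarion (2025) show that the training of ReLU networks can get stuck at suboptimal fits. We quantify both effects under a source condition, and find that the resulting bounds meet.

**Contribution.** We prove three results for the algorithm and the assumptions of Nguyen and Mücke (2024).

1. A width of order $T^\omega\log^2T$ suffices, with no dependence on $d$. This lowers the known exponent for $r<1/2$, and for $r>1/2$ when $b<1$.
2. For $r<1/2$, GD can have error almost $M^{-r/(2-2r)}$ at all times and for arbitrarily large samples. The example is noiseless and has two input functions, and the linearized model learns it exactly.
3. For $r>1/2$, widths polynomially below $T^\omega$ can fail at every stopping time. Early iterates are biased by the random initialization, and late iterates fit the noise.

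Both lower bounds hold for the nonlinear iterates, with one fixed smoothed ReLU activation.

**Organization.** Section 2 describes the model. Section 3 states the results and outlines the proofs, and Section 4 compares exponents. Complete proofs are in the Appendix.

## 2 Setup

Let $\rho$ be a probability measure on a domain $\mathcal X$. Let $\mu$ be the law of a pair $(u,v)$ of functions $u:\mathcal X\to\mathbb R^{d_y}$ and $v:\mathcal X\to\mathbb R$. The target is $G^*(u)(x)=\mathbb E[v(x)\mid u]$, and errors are measured by $\|G\|^2=\mathbb E\|G(u)\|^2_{L^2(\rho)}$.

### 2.1 Two-Layer Neural Operator

Fix an operator $A$ and a bias function $c$, and put $J(u)(x)=(A(u)(x),u(x),c(x))\in\mathbb R^d$. For even $M$ and $\theta=(a_m,w_m)_{m\le M}$, the neural operator is
$$G_\theta(u)(x)=f_\theta\big(J(u)(x)\big),\qquad f_\theta(z)=\frac1{\sqrt M}\sum_{m=1}^Ma_m\,\sigma(w_m\cdot z).$$

**Assumption 2.1 (Activation Function).** We have $|\sigma(s)|\le1+|s|$ and $|\sigma'|,|\sigma''|\le C_\sigma$, and $\sigma''$ is $C_\sigma$-Lipschitz.

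The lower bounds use the smoothed ReLU
$$\sigma_*(s)=(s-\tfrac14)_+^3-2(s-\tfrac12)_+^3+(s-\tfrac34)_+^3 ,$$
which is nondecreasing and satisfies this assumption with $C_\sigma=6$.

**Gradient Descent.** We observe $n_{\mathcal U}$ independent pairs $(u_i,v_i)\sim\mu$ at $n_{\mathcal X}$ independent points $x_j\sim\rho$, drawn independently of the pairs. Put $z_{ij}=J(u_i)(x_j)$, and write $v$ for the array $(v_i(x_j))$. The inner product $\langle\cdot,\cdot\rangle_n$ averages over all $(i,j)$, with functions evaluated at $z_{ij}$. With $f_t=f_{\theta_t}$, the iteration is
$$\theta_{t+1}=\theta_t+\alpha\langle v-f_t,\nabla_\theta f_{\theta_t}\rangle_n,\qquad0<\alpha<\kappa^{-2},\quad\kappa^2=4+\tau^2C_\sigma^2 .$$

**Initialization.** Fix $\tau>0$. For $m\le M/2$, draw $w_m^0$ independently and uniformly from the unit sphere. Neuron $m$ starts at $(\tau,w_m^0)$, and neuron $m+M/2$ starts at $(-\tau,w_m^0)$.

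### 2.2 Neural Tangent Kernel (NTK)

Let $\nu$ be the law of $J(u)(x)$. Define
$$\varphi_w(z)=\big(\sigma(w\cdot z),\,\tau\sigma'(w\cdot z)z\big),\qquad\Phi_w:\mathbb R^{1+d}\to L^2(\nu),\quad(\Phi_wq)(z)=\varphi_w(z)\cdot q,$$
$$L=\mathbb E\,\Phi_w\Phi_w^*,\qquad L_M=\frac2M\sum_{m\le M/2}\Phi_{w_m^0}\Phi_{w_m^0}^* .$$
The map $\mathcal J:f\mapsto f\circ J$ is an isometry, and the integral operator of the vector-valued NTK is $\mathcal JL\mathcal J^*$. The source and capacity conditions can therefore be stated in terms of $L$.

The *linearized iterates* $\bar f_t$ are obtained by running the same algorithm on the model $\langle\nabla_\theta f_{\theta_0},\theta-\theta_0\rangle$.

## 3 Main Results

### 3.1 Assumptions and Main Results

Fix $r>0$, $b\in(0,1]$ and $R,c_b>0$.

**Assumption 3.1 (Data Distribution).** Almost surely, $|v(x)|\le1$ and $\|J(u)(x)\|_1\le1$.

**Assumption 3.2 (Source Condition).** $G^*=f^*\circ J$, where $f^*=L^rh^*$ and $\|h^*\|_{L^2(\nu)}\le R$.

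**Assumption 3.3 (Effective Dimension).** $\mathcal N(\lambda):=\operatorname{tr}L(L+\lambda)^{-1}\le c_b\lambda^{-b}$ for all $\lambda>0$.

We call a problem *admissible* if it satisfies these three assumptions. The exponent in the abstract is
$$\omega=\begin{cases}2-2r,&r\le1/2,\\1+b(2r-1),&1/2\le r\le1,\\2r+b-1,&r\ge1.\end{cases}$$

**A sufficient width.** Our upper bound needs no hypothesis on the trajectory of the weights.

**Theorem 3.4 (Upper Bound).** Let Assumption 2.1 hold and let $\delta\in(0,1)$. There is a constant $C$, depending only on $r,b,R,c_b,\tau,C_\sigma,\alpha,\delta$, with the following property. If the problem is admissible, $T\ge3$ and
$$M\ge CT^\omega\log^2T,\qquad n_{\mathcal U}\ge T^{2r+b},\qquad\min\{n_{\mathcal U},n_{\mathcal X}\}\ge CT^{\max\{1,2r\}}\log^2T,$$
then with probability at least $1-\delta$,
$$\|G_{\theta_T}-G^*\|\le CT^{-r},\qquad\max_{t\le T}\|\theta_t-\theta_0\|^2\le C\sum_{t=1}^Tt^{-2r}.$$

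**Gradient descent can be trapped.** For $r<1/2$, the linearized model needs only $T\log T$ features. The next result shows that the additional factor $T^{1-2r}$ is needed by the network itself.

**Theorem 3.5 (Trapping).** Let $\sigma=\sigma_*$, $\omega_1=\max\{1,2-2r\}$ and $\varepsilon>0$. There is a dimension $d$ such that, for every large even $\bar M$, some admissible noiseless problem with two input functions has the following property. For all even $M\le\bar M$ and all $n_{\mathcal U},n_{\mathcal X}$,
$$\inf_{t\ge0}\|G_{\theta_t}-G^*\|\ge\bar M^{-r/\omega_1-\varepsilon}$$
with probability at least $1-o(1)-2e^{-n_{\mathcal U}/5000}$, where $o(1)$ refers to $\bar M\to\infty$. If $r<1/2$ and $M=\bar M$, then with the same probability $\|\bar f_t-f^*\|_{L^2(\nu)}\to0$ as $t\to\infty$.

**Longer training does not replace width.** For $r>1/2$, the next result covers the exponents between $1$ and $\omega$.

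**Theorem 3.6 (Smooth Targets).** Let $\sigma=\sigma_*$, $r>1/2$ and $1<\omega'<\omega$. Put $T=\lfloor n_{\mathcal U}^{1/(2r+b)}\rfloor$ and $M=2\lceil T^{\omega'}\rceil$. There are $d$, $\varepsilon>0$ and admissible problems in dimension $d$, one for each large $n_{\mathcal U}$, such that for any choice of $n_{\mathcal X}$,
$$\mathbb P\Big(\inf_{t\ge0}\|G_{\theta_t}-G^*\|\ge T^{-r+\varepsilon}\Big)\to1\qquad(n_{\mathcal U}\to\infty).$$

**Corollary 3.7 (Critical Width).** Let $2r+b>1$, $\sigma=\sigma_*$ and $n_{\mathcal X}\ge n_{\mathcal U}$. For $\omega'>0$, define $T$ and $M$ as in Theorem 3.6.

1. If $\omega'>\omega$, then $\|G_{\theta_T}-G^*\|=O_{\mathbb P}(n_{\mathcal U}^{-r/(2r+b)})$, uniformly over admissible problems of all dimensions.
2. Let $\omega'<\omega$, with $\omega'\neq1$ if $r>1/2$. Then in some fixed dimension there are admissible problems on which, with probability tending to one, every iterate misses this rate by a power of $n_{\mathcal U}$.

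Part 1 follows from Theorem 3.4, because $2r+b>\max\{1,2r\}$. Part 2 follows from Theorem 3.5 if $\omega'<\omega_1$, and from Theorem 3.6 otherwise.

**Remark 3.8 (Scope).** The exponent $\omega$ is the worst case over all feature dimensions. The dimension in our examples is independent of the sample size, but it grows as $\omega'$ approaches $\omega$. A particular problem or a particular small dimension may need fewer neurons. The single excluded value $\omega'=1$ does not affect the location of the threshold. We do not optimize logarithms or $n_{\mathcal X}$. Our constants are polynomial in $1/\delta$, whereas those of Nguyen and Mücke (2024) are polylogarithmic.

### 3.2 Outline of Proof

For the upper bound we compare GD with its linearization, as Nguyen and Mücke (2024) do. Two neurons with the same initial inner weight move in nearly opposite directions, so their quadratic Taylor terms cancel. Let $S$ bound the sum of the residual norms, and let $B$ bound the displacement of the weights. The Taylor remainder is then of order $SB^2/M$, in place of $B^2/\sqrt M$. With $S\asymp\sum_{t\le T}t^{-r}$ and $B^2\asymp\sum_{t\le T}t^{-2r}$, linearization costs the exponent $\max\{2-2r,1,r\}$. The other two terms of $\omega$ come from the bias of the random kernel.

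In Theorem 3.5, one input has a positive label. The other has a negative label and activates a subset of the neurons activated by the first. Fitting the positive label drives every neuron with $a_m<0$ out of this subset. A monotone quantity prevents the other neurons from changing sign, so the negative label is never fitted.

In Theorem 3.6, the target is the top eigenfunction of a kernel on about $T^b$ points. An exact biorthogonal system on the sphere shows that the random kernel leaks part of this target into its smallest eigenspaces. GD can remove that bias only by fitting the noise in those eigenspaces.

## 4 Illustration

The table lists the exponent $\beta$ in the requirement $M\gtrsim n_{\mathcal U}^\beta$, ignoring logarithms. The entries are computed from the formulas above.

| $(r,b)$ | Nguyen and Mücke (2024), Corollary 3.8 | Critical exponent |
|---|---|---|
| $(1/8,1)$ | $16/5$ | $7/5$ |
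| $(1/4,1)$ | $2$ | $1$ |
| $(1/2,1)$ | $1/2$ | $1/2$ |
| $(1,1/2)$ | $4/5$ | $3/5$ |
| $(2,1/2)$ | $8/9$ | $7/9$ |

The earlier exponent is sharp exactly when $r=1/2$, or when $b=1$ and $r\ge1/2$. This includes the width $\sqrt{n_{\mathcal U}}$ studied in their experiments. If $4r+b<2$, the network needs more neurons than there are input functions in the sample. In the first row it needs $n_{\mathcal U}^{7/5}$, while $n_{\mathcal U}^{4/5}$ suffice for its linearization.

## Appendix A. Preliminaries

Constants $C,c>0$ may change from line to line. In Appendices A and B they depend only on the quantities listed in Theorem 3.4. In Appendices C and D they may also depend on $d$, unless stated otherwise. For an operator $\Gamma$ we write $\Gamma_\lambda=\Gamma+\lambda$.

### A.1 Paired Coordinates

For $\vartheta=(a,w)$, put $\psi(\vartheta,z)=a\sigma(w\cdot z)$. Let $\mathcal B=\{|a|\le\tau+1,\ |w|\le2\}$. For $|z|\le1$, the gradient and Hessian of $\psi(\cdot,z)$ are bounded on $\mathcal B$, and the Hessian is Lipschitz in operator norm. The constants do not depend on $d$.

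For $m\le M/2$, put $\vartheta_m^0=(\tau,w_m^0)$, $\vartheta_m^+=(a_m,w_m)$ and $\vartheta_m^-=(-a_{m+M/2},w_{m+M/2})$. Then
$$f_\theta=M^{-1/2}\sum_{m\le M/2}\big[\psi(\vartheta_m^+,\cdot)-\psi(\vartheta_m^-,\cdot)\big],$$
and GD reads
$$\vartheta_m^\pm(t+1)=\vartheta_m^\pm(t)\pm\frac\alpha{\sqrt M}\nabla V_t(\vartheta_m^\pm(t)),\qquad V_t(\vartheta)=\langle v-f_t,\psi(\vartheta,\cdot)\rangle_n.\tag{A.1}$$
Write $\vartheta_m^\pm=\vartheta_m^0+s_m\pm q_m$. We give the arrays $q=(q_m)$ and $s=(s_m)$ the norm $\|q\|^2=2\sum_m|q_m|^2$, so that $\|\theta-\theta_0\|^2=\|q\|^2+\|s\|^2$. Their values at time $t$ are $q(t)$ and $s(t)$.

Let $\phi(z)=(M^{-1/2}\varphi_{w_m^0}(z))_m$, so that $\|\phi(z)\|\le\kappa$. The map $q\mapsto\langle\phi(\cdot),q\rangle$ is denoted by $Z$ when it takes values in $L^2(\nu)$, and by $\hat Z$ when it takes values in the empirical space. Put $\Sigma=Z^*Z$, $\hat\Sigma=\hat Z^*\hat Z$ and $P=I-\alpha\hat\Sigma$. Then $ZZ^*=L_M$ and
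$$\bar f_t=Z\bar q(t),\qquad\bar q(t+1)=\bar q(t)+\alpha\hat Z^*(v-\bar f_t),\qquad\bar q(0)=0 .$$

Define $\|q\|_T=\|\hat\Sigma_{1/T}^{1/2}q\|$. This norm dominates both $\|Zq\|_n$ and $\|q\|/\sqrt T$. For fixed $a\geq 0$ we have $x^a(1-\alpha x)^k\le C(k+1)^{-a}$ on $[0,\kappa^2]$. Hence, for $0\le k<T$,
$$\|P^kq\|_T\le\frac{C\|q\|}{\sqrt{k+1}},\qquad\|P^k\hat Z^*g\|_T\le\frac{C\|g\|_n}{k+1}.\tag{A.2}$$

### A.2 Concentration Inequalities

**Lemma A.1 (after Hoeffding, 1963).** Let $n=\min\{n_{\mathcal U},n_{\mathcal X}\}$ and $k\ge1$, and let $F$ take values in a finite-dimensional normed space. Then
$$\mathbb E\Big\|\frac1{n_{\mathcal U}n_{\mathcal X}}\sum_{i,j}F(z_{ij})\Big\|^k\le\mathbb E\Big\|\frac1n\sum_{i\le n}F(z_{ii})\Big\|^k,$$
and the $z_{ii}$ are independent with law $\nu$.

*Proof.* The double average is the mean of the diagonal averages over all permutations of the two indices. Apply Jensen's inequality. ∎

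**Lemma A.2.** Let $\hat\Gamma$ be the average of $m$ i.i.d. positive operators with trace at most $\kappa^2$ and mean $\Gamma$. If $\lambda\le1/3$ and $\lambda m\ge\log(1/\lambda)$, then
$$\mathbb E\big\|\Gamma_\lambda^{-1/2}(\hat\Gamma-\Gamma)\Gamma_\lambda^{-1/2}\big\|\le C\sqrt{\frac{\log(1/\lambda)}{\lambda m}} .$$

*Proof.* We use the operator Bernstein inequality (Minsker, 2017), in the form given by Lin and Cevher (2020). Let $X_i$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le B$ and $\mathbb EX_i^2\preceq\mathcal V$. Then with probability at least $1-\delta$,
$$\Big\|\frac1m\sum_iX_i\Big\|\le\frac{2B\beta}{3m}+\sqrt{\frac{2\|\mathcal V\|\beta}m},\qquad\beta=\log\frac{4\operatorname{tr}\mathcal V}{\|\mathcal V\|\delta}.$$
For our normalized summands take $B=\kappa^2/\lambda$ and $\mathcal V=B(\Gamma\Gamma_\lambda^{-1}+\Pi)$, where $\Pi$ is any rank-one orthogonal projection. Then $B\le\|\mathcal V\|\le2B$ and $\operatorname{tr}\mathcal V\le B(1+\kappa^2/\lambda)$. Integrating over $\delta$ gives the claim. ∎

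## Appendix B. Error Bounds

### B.1 Bounding the Linearization Error

The following deterministic result is used for both the upper and the lower bound. Sup norms are taken over $|z|\le1$.

**Proposition B.1.** There is $C_1=C_1(\tau,C_\sigma,\alpha)$ with the following property. Let $T\ge3$ and $0<T\varepsilon\le S\le\sqrt TB$, and let $f^\circ$ be a function on the sample points. Suppose that

1. $\max_{t\le T}\|\bar q(t)\|\le B$, $\ \sum_{t<T}\|\bar f_t-f^\circ\|_n\le S$ and $\sum_{t<T}\|\bar f_t-f^\circ\|_n^2\le B^2$;
2. the gradient and Hessian of $V^\circ(\vartheta)=\langle v-f^\circ,\psi(\vartheta,\cdot)\rangle_n$ have norm at most $\varepsilon$ on $\mathcal B$;
3. $M\ge C_1SB^2\log T/\varepsilon$.

Then, for all $t\le T$,
$$\|q(t)-\bar q(t)\|_T+\|f_t-Zq(t)\|_\infty\le\varepsilon,\qquad\|\theta_t-\theta_0\|\le3B,\qquad\max_{m,\pm}|\vartheta_m^\pm(t)-\vartheta_m^0|\le\tfrac12 .$$

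*Proof.* Condition 3 gives $M\ge C_1TB^2\ge C_1S^2$, so $\Lambda:=S/\sqrt M\le C_1^{-1/2}$. The claim is trivial at $t=0$. Assume that it holds at all times $k<t$, and put $e_k=\|f_k-f^\circ\|_n$. Then
$$\|q(k)\|\le2B\quad(k<t),\qquad\sum_{k<t}(e_k+\varepsilon)\le3S,\qquad\sum_{k<t}e_k^2\le4B^2 .$$

*Displacements.* On $\mathcal B$, the gradient and Hessian of $V_k$ are bounded by $C(e_k+\varepsilon)$. By (A.1), the increment of $s_m$ is
$$\frac\alpha{2\sqrt M}\big[\nabla V_k(\vartheta_m^+)-\nabla V_k(\vartheta_m^-)\big],$$
which has norm at most $CM^{-1/2}(e_k+\varepsilon)|q_m(k)|$. Summing these increments and those in (A.1), we get for $k\le t$
$$|q_m(k)|+|s_m(k)|\le C\Lambda\le\tfrac12,\qquad\|s(k)\|\le C\Lambda B.\tag{B.1}$$

*The Taylor remainder.* Expand $\psi(\vartheta_m^\pm,z)$ around $\vartheta_m^0+s_m$. The constant and quadratic terms cancel in the difference, so
$$\big|\psi(\vartheta_m^+,z)-\psi(\vartheta_m^-,z)-2\nabla\psi(\vartheta_m^0,z)\cdot q_m\big|\le C\big(|s_m||q_m|+|q_m|^3\big).$$
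Put $\mathcal R_k=f_k-Zq(k)$. For every $k\le t$ with $\|q(k)\|\le2B$, (B.1) gives
$$\|\mathcal R_k\|_\infty\le CM^{-1/2}\Lambda B^2=CSB^2/M.\tag{B.2}$$

*The gradient remainder.* We have $q(k+1)=q(k)+\alpha\hat Z^*(v-f_k)+\zeta_k$, where
$$(\zeta_k)_m=\frac\alpha{2\sqrt M}\big[\nabla V_k(\vartheta_m^+)+\nabla V_k(\vartheta_m^-)-2\nabla V_k(\vartheta_m^0)\big].$$
The part $V^\circ$ of $V_k$ contributes at most $C\varepsilon(|s_m|+|q_m|)$ to the bracket. The Hessian of $V_k-V^\circ$ is bounded by $Ce_k$ and is $Ce_k$-Lipschitz, so that part contributes at most $Ce_k(|s_m|+|q_m|^2)$. Hence $\|\zeta_k\|\le CM^{-1/2}B(\varepsilon+\Lambda e_k)$ for $k<t$.

*Conclusion.* Since $q(t)-\bar q(t)=\sum_{k<t}P^{t-1-k}(\zeta_k-\alpha\hat Z^*\mathcal R_k)$, (A.2) yields
$$\|q(t)-\bar q(t)\|_T\le C\frac{B\sqrt T}{\sqrt M}\,\varepsilon+C\frac{SB}M\sum_{k<t}\frac{e_k}{\sqrt{t-k}}+C\frac{SB^2\log T}M .$$
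By Cauchy–Schwarz, the sum is at most $CB\sqrt{\log T}$. For large $C_1$, the right-hand side is therefore at most $\varepsilon/2$. It follows that $\|q(t)\|\le2B$, and (B.2) gives $\|\mathcal R_t\|_\infty\le\varepsilon/2$. The other two claims follow from (B.1). ∎

### B.2 Bounding the Bias

Put $\omega_{\rm lin}=\max\{1,\,1+b(2r-1),\,2r+b-1\}\le\omega$.

**Proposition B.2.** If $M\ge CT^{\omega_{\rm lin}}\log T$, then with probability at least $1-\delta$,
$$\|(I-\alpha L_M)^tf^*\|\le C(t+1)^{-r}\quad(0\le t\le T),\qquad\operatorname{tr}L_M(L_M+1/T)^{-1}\le CT^b .$$

*Proof.* We use Markov's inequality at most three times, each time with failure probability $\delta/3$. By Lemma A.2 we may assume $L_\lambda\preceq2L_{M,\lambda}$ for $\lambda=1/T$, and hence for all $\lambda\ge1/T$. The trace in the claim is then at most $2\operatorname{tr}L_ML_{1/T}^{-1}$, which has mean $2\mathcal N(1/T)$. This proves the second bound.

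Put $D=L_M-L$ and $\ell_w=\|L_\lambda^{-1/2}\Phi_w\|_{HS}^2$. Then $\ell_w\le\kappa^2/\lambda$ and $\mathbb E\ell_w=\mathcal N(\lambda)$.

If $\lambda\ge1/(t+1)$, then $(1-\alpha x)^t\le C\lambda/(x+\lambda)$ on $[0,\kappa^2]$. For $r\le1$ it thus suffices to prove
$$\lambda\|L_{M,\lambda}^{-1}f^*\|\le C\lambda^r\qquad\text{for }\lambda=2^k/T,\ k\ge0.\tag{B.3}$$

*Case $r\le1/2$.* The left-hand side is at most $\sqrt{2\lambda}\,\|L_\lambda^{-1/2}L^r\|R\le\sqrt2R\lambda^r$.

*Case $1/2<r\le1$.* We follow the interpolation idea of Rudi and Rosasco (2017). With $g=L_\lambda^{-1}f^*$, the resolvent identity gives
$$\lambda\|L_{M,\lambda}^{-1}f^*\|\le R\lambda^r+\sqrt{2\lambda}\,\|L_\lambda^{-1/2}Dg\|.$$
Moreover, $\mathbb E\|L_\lambda^{-1/2}Dg\|^2\le\frac2M\langle g,Wg\rangle$ with $W=\mathbb E\,\ell_w\Phi_w\Phi_w^*$. We have $W\preceq\kappa^2L/\lambda$ and $\|W\|\le\kappa^2\mathcal N(\lambda)$. Operator monotonicity of $x^{2-2r}$ gives
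$$W\preceq\|W\|^{2r-1}W^{2-2r}\preceq C\lambda^{2r-2-b(2r-1)}L^{2-2r}.$$
Since $\|L^{1-r}g\|\le R$, we obtain
$$\mathbb E\,\lambda^{1-2r}\|L_\lambda^{-1/2}Dg\|^2\le C\lambda^{-1-b(2r-1)}/M .$$
The sum over $\lambda=2^k/T$ is at most $CT^{\omega_{\rm lin}}/M$, and Markov's inequality gives (B.3).

*Case $r>1$.* Let $\lambda=1/T$. We use the classical Hilbert–Schmidt estimate for Lipschitz functions of operators. Take orthonormal eigenbases $(e_j)$ of $L_\lambda$ and $(\hat e_i)$ of $L_{M,\lambda}$, with eigenvalues $x_j$ and $\hat x_i$. Then
$$|\langle\hat e_i,(L_\lambda^r-L_{M,\lambda}^r)e_j\rangle|=|x_j^r-\hat x_i^r|\,|\langle\hat e_i,e_j\rangle|\le C|\langle\hat e_i,De_j\rangle| .$$
Consequently,
$$\|L_{M,\lambda}^{-r}L_\lambda^r-I\|_{HS}\le C\|L_{M,\lambda}^{-r}D\|_{HS}\le C\lambda^{1/2-r}\|L_\lambda^{-1/2}D\|_{HS}.$$
The last expression has second moment at most $C\lambda^{1-2r}\mathcal N(\lambda)/M\le CT^{2r+b-1}/M$. We may therefore assume $\|L_{M,\lambda}^{-r}f^*\|\le2R$. Finally, $(1-\alpha x)^t(x+1/T)^r\le C(t+1)^{-r}$ for $t\le T$. ∎

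### B.3 Proof of Theorem 3.4

Condition on an initialization that satisfies Proposition B.2, applied with $\delta/2$. Below, Markov's inequality is used a fixed number of times, with total failure probability $\delta/2$. Put
$$\lambda=1/T,\qquad n=\min\{n_{\mathcal U},n_{\mathcal X}\},\qquad S_0=\sum_{t=1}^Tt^{-r},\qquad B_0^2=\sum_{t=1}^Tt^{-2r}.$$
Then $T^{1-r}\le S_0\le\sqrt TB_0$. By Lemmas A.1 and A.2 we may assume $\Sigma_\lambda\preceq2\hat\Sigma_\lambda$. In particular, $\|Zq\|_{L^2(\nu)}\le\sqrt2\|q\|_T$.

**Bounding the linearized iterates.** Let $g_t=(I-\alpha L_M)^tf^*$ and $q^*(t)=\alpha\sum_{k<t}Z^*g_k$, so that $g_t=f^*-Zq^*(t)$. On $[0,\kappa^2]$,
$$x\Big(\alpha\sum_{k<t}(1-\alpha x)^k\Big)^2\le2\alpha\sum_{k<t}(1-\alpha x)^{2k}.$$
Hence $\|q^*(t)\|^2\le2\alpha\sum_{k<t}\|g_k\|^2\le CB_0^2$.

Put $\Xi=v-f^*$ and $\zeta_k'=\hat Z^*g_k-Z^*g_k$. Then
$$\bar q(t)-q^*(t)=\alpha\sum_{k<t}P^{t-1-k}(\hat Z^*\Xi+\zeta'_k).$$
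For the noise, use $(x+\lambda)\alpha\sum_{k<t}(1-\alpha x)^k\le2$. For the other terms, use (A.2) and Cauchy–Schwarz. This gives
$$\max_{t\le T}\|\bar q(t)-q^*(t)\|_T^2\le C\|\Sigma_\lambda^{-1/2}\hat Z^*\Xi\|^2+C\log T\sum_{k<T}\|\zeta'_k\|^2 .$$
Given all $u_i$ and $x_j$, the rows of $\Xi$ are independent and centered, with entries bounded by $2$. The first term therefore has mean at most $C\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})/n_{\mathcal U}\le CT^{-2r}$. By Lemma A.1, the second has mean at most $CB_0^2\log T/n\le CT^{-2r}$. So we may assume
$$\max_{t\le T}\|\bar q(t)-q^*(t)\|_T\le CT^{-r}.$$
This implies
$$\|\bar f_T-f^*\|\le CT^{-r},\qquad\|\bar q(t)\|\le CB_0,\qquad\|\bar f_t-f^*\|_n\le\|g_t\|_n+CT^{-r}.$$
Since $\mathbb E\|g_t\|_n^2=\|g_t\|^2$, we may also assume $\sum_{t<T}\|g_t\|_n\le CS_0$ and $\sum_{t<T}\|g_t\|_n^2\le CB_0^2$.

**Bounding the noise potential.** Take $f^\circ=f^*$. On $\mathcal B$, the gradient and Hessian of $V^\circ$ are bounded by a constant times the sum of the three suprema
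$$\sup_{|w|\le2,\,|w'|\le1}\big|\langle\Xi,F(w\cdot z,w'\cdot z)\rangle_n\big|,\qquad F(s,s')\in\{\sigma(s),\ \sigma'(s)s',\ \sigma''(s)s'^2\}.$$
Each $F$ is bounded and Lipschitz on $[-2,2]\times[-1,1]$. Move the average over $j$ outside the supremum, condition on $x_j$, and symmetrize in $i$.

We use the contraction inequality of Maurer (2016). If $|h_i(s)-h_i(s')|\le|H_i(s)-H_i(s')|$ for real $h_i$ and vector-valued $H_i$ on a countable set, then for independent random signs
$$\mathbb E\sup_s\sum_i\epsilon_ih_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,k}\epsilon_{ik}H_i(s)_k .$$
Apply it to $\pm\Xi_{ij}(F-F(0,0))$ on a countable dense set, with $H_i=C(w\cdot z_{ij},w'\cdot z_{ij})$. Since $\mathbb E|\sum_i\epsilon_iz_{ij}|\le\sqrt{n_{\mathcal U}}$, and the constant $F(0,0)$ contributes at most $C/\sqrt{n_{\mathcal U}}$, each supremum has mean at most $C/\sqrt{n_{\mathcal U}}\le CT^{-r}$. This bound does not involve $d$.

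**Collecting the bounds.** Conditions 1 and 2 of Proposition B.1 now hold with $(\varepsilon,S,B)=C'(T^{-r},S_0,B_0)$ for a constant $C'$. Condition 3 holds because
$$S_0B_0^2T^r\log T\le CT^{\max\{2-2r,1,r\}}\log^2T\le CT^\omega\log^2T .$$
The proposition gives the bound on the weights, and
$$\|f_T-f^*\|\le\|f_T-Zq(T)\|_\infty+\sqrt2\,\|q(T)-\bar q(T)\|_T+\|\bar f_T-f^*\|\le CT^{-r}.\qquad∎$$

## Appendix C. Proof of Theorem 3.5

In Appendices C and D, $A$ and $c$ are scalar and identically zero, and all input and output functions are constant. Thus $J(u)$ is a point in a coordinate subspace of $\mathbb R^d$ of dimension $d-2$, and $n_{\mathcal X}$ plays no role. Let $\mathbf e$ be a coordinate vector in that subspace.

### C.1 The Example

Take $d$ large, and define $h$ by $\bar Mh^{\omega_1(d-1)/2}=h^4$. Then $h\to0$ as $\bar M\to\infty$. Put
$$l_0=1-\tfrac54h,\qquad l_1=l_0+h,\qquad z_i=\frac{\mathbf e}{4l_i},\qquad\xi(w)=\frac{w\cdot\mathbf e-l_0}h .$$
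For small $h$ and $\xi\le4$,
$$\sigma_*(w\cdot z_i)=c_ih^3(\xi-i)_+^3,\qquad c_i=(4l_i)^{-3}.$$
Let $\nu$ be uniform on $\{z_0,z_1\}$, with labels $f^*(z_0)=y$ and $f^*(z_1)=-4y$.

At initialization $\xi\le5/4$, and $p:=\mathbb P(\xi>0)\asymp h^{(d-1)/2}$. On $[0,9/8]$, the density of $\xi$ is at least $cp$, and the functions $\xi^3$ and $(\xi-1)_+^3$ are linearly independent. Both eigenvalues of $L$ therefore lie in $[cph^6,\kappa^2p]$.

It follows that $\mathcal N(\lambda)\le2(\kappa^2p/\lambda)^b\le c_b\lambda^{-b}$ for small $h$. The source condition holds with
$$y=c(ph^6)^r\asymp\bar M^{-\frac{r(d+11)}{\omega_1(d-1)-8}}.$$
For large $d$, and then large $\bar M$, we have $\bar M^{-r/\omega_1-\varepsilon}\le y\le h^4$. The problem is thus admissible.

Call a neuron *active* if initially $\xi>0$. The other neurons never move and contribute nothing. The number $K$ of active neurons has mean $Mp$. Let $\pi_0,\pi_1$ be the empirical frequencies of the two inputs. We work on the event
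$$Kh^2\le y\sqrt M,\qquad\pi_0,\pi_1\in[0.49,0.51].\tag{C.1}$$
If $r<1/2$, the first condition fails with probability at most $\sqrt Mph^2/y\le Ch^{4-6r}$. If $r\ge1/2$, it fails with probability at most $\mathbb P(K>0)\le Ch^4$. By Hoeffding's inequality, the second fails with probability at most $2e^{-n_{\mathcal U}/5000}$.

### C.2 The Dynamics

Put $\beta=\alpha h/\sqrt M$ and
$$F_t=\pi_0c_0\big(y-f_t(z_0)\big),\qquad H_t=\pi_1c_1\big(4y+f_t(z_1)\big),\qquad U_t(\xi)=F_t\xi_+^3-H_t(\xi-1)_+^3 .$$
One GD step changes a neuron with $\xi\le4$ by
$$\Delta\xi=\beta aU_t'(\xi),\qquad\Delta a=\beta h^2U_t(\xi).$$
Call an active neuron *positive* or *negative* according to its initial sign. Let $t_*=\lceil50/(\tau\beta y)\rceil$.

**Proposition C.1.** On the event (C.1), for small $h$, the following hold at every time $t$.

- (a) Every negative neuron has $-2\tau\le a\le-\tau/2$ and $\xi\le5/4$. If $t\ge t_*$, it has $\xi\le1$.
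- (b) Every positive neuron has $a\ge\tau/2$ and $0<\xi\le4$. If $\xi<1/2$ or $t\le t_*$, it has $a\le2\tau$.
- (c) $F_t\ge0$.

*Proof.* The claims hold at time $0$. Assume that they hold at all times $k<t$.

**Consequences at time $k<t$.** The neurons with $|a|\le2\tau$ contribute in total at most $CKh^3/\sqrt M\le y/100$, in absolute value, to either output. By (a) and (c), the positive neurons then contribute at most $1.01y$ at $z_0$. Their contribution at $z_1$ is no larger. Hence
$$-0.01y\le f_k(z_i)\le1.01y\qquad(i=0,1).\tag{C.2}$$
For small $h$ we have $\pi_0c_0/(\pi_1c_1)\in[0.95,1.05]$. Thus $0\le3F_k\le H_k\le Cy$, and $U_k'\le0$ on $[3,4]$.

If $k\le t_*$, all neurons have $|a|\le2\tau$. Then $|f_k(z_i)|\le y/100$, which gives $F_k\ge y/200$ and $H_k\le5F_k$. Since $(\xi-1)_+\le\xi/5$ on $[0,5/4]$, we obtain
$$2F_k\xi_+^2\le U_k'(\xi)\le3F_k\xi_+^2,\qquad0\le U_k(\xi)\le U_k'(\xi).\tag{C.3}$$
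These inequalities hold for $\xi\le5/4$ if $k\le t_*$, and for $\xi\le1$ at every $k<t$.

A positive neuron with $\xi\ge1/2$ contributes at least $cah^3/\sqrt M$ at $z_0$. All other active neurons have $|a|\le2\tau$. Therefore
$$\sum_{\rm active}|a_m|\le Cy\sqrt M/h^3+2\tau K\le Ch\sqrt M.\tag{C.4}$$
In particular, every step so far satisfies $|\Delta\xi|\le Cy\le1/2$ and $|\Delta a|\le Cy<\tau/2$.

**Proof of (a).** By (C.3), a negative neuron has $\Delta\xi\le0$ and $0\le\Delta a\le2h^2|\Delta\xi|/\tau$. It stops once $\xi\le0$, so $\xi$ decreases by at most $2$ in total. Hence $|a+\tau|\le4h^2/\tau\le\tau/2$. While $\xi>1$ and $k<t_*$, we have $\Delta\xi\le-\tau\beta y/200$. Thus $\xi\le1$ from time $t_*$ on.

**Proof of (b).** A positive neuron does not move down when $\xi\le1$ and does not move up when $\xi\ge3$. Its steps have length at most $1/2$. So it stays in $(0,4]$, and once $\xi\ge1/2$ this remains true.

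If $\xi<1/2$ at time $t$, the neuron has only moved up, inside $(0,1/2)$. Then (C.3) gives $a\le\tau+h^2/\tau\le2\tau$. If $t\le t_*$, then $|a-\tau|\le Ct_*\beta h^2y\le Ch^2$.

For the lower bound on $a$, consider
$$\Psi=a^2-\tfrac13h^2(\xi-\tfrac12)^2 .$$
This is a one-sided version of the balancedness law for homogeneous networks (Du et al., 2018). Direct computation gives
$$3U_k-(\xi-\tfrac12)U_k'=\tfrac32\big[F_k\xi_+^2+H_k(\xi-1)_+^2\big]\ge\tfrac12|U_k'| .$$
Since $a>0$,
$$\Delta\Psi\ge\tfrac23h^2\beta a\big[3U_k-(\xi-\tfrac12)U_k'\big]-\tfrac13h^2(\Delta\xi)^2\ge\tfrac13h^2\big(|\Delta\xi|-|\Delta\xi|^2\big)\ge0 .$$
Hence $a^2\ge\tau^2-h^2$ at time $t$. The last step is too small to change the sign of $a$, so $a\ge\tau/2$.

**Proof of (c).** Let $k=t-1$. For a positive neuron, dropping the terms in $H_k$ gives $\Delta a\le C\beta F_k$ and $\Delta\xi\le C\beta aF_k$. Since $a\ge\tau/2$ and $\xi$ stays in $(0,4]$, it follows that $\Delta(a\xi_+^3)\le C\beta a^2F_k$. By (C.3), the same bound holds for a negative neuron. Using (C.4),
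$$f_t(z_0)-f_k(z_0)\le\frac{Ch^4F_k}M\sum_{\rm active}a_m^2\le Ch^6F_k\le y-f_k(z_0).$$
So $F_t\ge0$. ∎

By the proposition, (C.2) holds at all times. Hence $\|f_t-f^*\|\ge3.99y/\sqrt2\ge y$ for every $t$, which is the claimed lower bound.

Finally, let $r<1/2$ and $M=\bar M$. For large $d$ we have $Mp\asymp h^{4-(1-2r)(d-1)/2}\to\infty$. With probability tending to one, some neuron starts with $0<\xi<1$ and another with $\xi>1$. The tangent Gram matrix on $\{z_0,z_1\}$ is then positive definite. Both inputs occur in the sample, so the linearized iterates converge to $f^*$. This proves Theorem 3.5. ∎

## Appendix D. Proof of Theorem 3.6

Let $d\ge6$ be even and write $n=n_{\mathcal U}$. We use two comparisons, in which the exponents $c>0$ do not depend on $d$:

- $X\lessapprox Y$ means $X\le CT^{c/d}Y$, and $X\approx Y$ means that this holds in both directions.
- $X\ll Y$ means $X\le CT^{-c}Y$.

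Only finitely many estimates are combined. We can therefore fix $d$ so large that every factor lost in $\lessapprox$ is absorbed by any factor gained in $\ll$. Note that $\log T\lessapprox1$. "With high probability" means with probability tending to one.

### D.1 The Example

For a small $\iota\in(0,1)$, depending only on $r,b,\omega'$, put
$$\lambda=T^{-1-\iota},\qquad N=\lceil\lambda^{-b}\rceil,\qquad(p,\gamma)=\begin{cases}(\lambda^{1-b},1),&r\le1,\\(1,\lambda^{1-b}),&r>1,\end{cases}$$
$$\varrho^2=\frac Nn,\qquad y^2=\frac{\varrho^2Mp}\gamma .$$
Here $p$ will be the order of the fraction of active neurons, $y$ the norm of the target, and $\varrho$ the error level.

We have $p\gamma\asymp\lambda N$ and $p\gamma\ge\lambda$. Also $y^2/p^{2r}\asymp Mp^{2-2r}/(n\lambda)$, which at $\iota=0$ is of order $T^{\omega'-\omega}$. Recall that $r>1/2$ and $1<\omega'<\omega<2r+b$. For small $\iota$ we thus have
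$$y\ll p^r,\qquad1\ll M\lambda,\qquad T^{-2r}\ll\varrho^2\ll\lambda,\qquad1\ll N,\qquad M\ll n.\tag{D.1}$$

Let $\eta=\eta_0p^{1/(d-1)}$ for a small constant $\eta_0$, and let $h=c_d\,\eta N^{-1/(d-3)}\le\eta/10$. Then $\eta\approx h\approx1$. For small $c_d$, a volume argument gives unit vectors $\hat z_0,\dots,\hat z_N$ in the input subspace, within angle $\eta/4$ of $\mathbf e$, whose pairwise angles lie in $[2h,\eta/2]$. Put
$$z_j=\frac{\hat z_j}{4\cos\eta},\qquad\nu_0=1-\frac\gamma2,\qquad\nu_j=\frac\gamma{2N}\quad(j\ge1),$$
and let $\nu$ give mass $\nu_j$ to $z_j$. For small $\eta_0$ we have $\|z_j\|_1\le1/2$. For unit vectors $w$,
$$\sigma_j(w):=\sigma_*(w\cdot z_j)=(4\cos\eta)^{-3}(w\cdot\hat z_j-\cos\eta)_+^3 .$$

We identify functions on these points with vectors. Let $K_{ij}=\mathbb E\,\varphi_w(z_i)\cdot\varphi_w(z_j)$, so that $L=K\operatorname{diag}(\nu)$. Note that $\varphi_w(z_i)\cdot\varphi_w(z_j)\ge\sigma_i\sigma_j\ge0$. Each $\varphi_w(z_j)$ vanishes outside a cap of radius $\eta$. Within angle $\eta/4$ of $\mathbf e$, all $\sigma_j$ are at least $c\eta^6$. Hence
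$$p\lessapprox K_{ij}\le C_0\eta_0^{d-1}p,$$
where $C_0$ does not depend on $\eta_0$.

By the Perron–Frobenius theorem, the top eigenvalue $\lambda_1\approx p$ of $L$ has a positive eigenfunction. Let $f^*$ be this eigenfunction, normalized by $\|f^*\|_{L^2(\nu)}=y$. The eigenvalue equation shows that $f^*_j\approx y$ for all $j$. The label at $z_j$ is $f_j^*\pm\frac12$, with an independent fair sign.

**Admissibility.** By (D.1), $\max_jf_j^*\le1/2$ and $y\le R\lambda_1^r$ for large $T$. Since $\lambda_1\ge\nu_0K_{00}$, the other $N$ eigenvalues sum to at most $C_0\eta_0^{d-1}p\gamma$. Hölder's inequality gives $\sum_i\lambda_i^b\le3(C_0\eta_0^{d-1})^b\le c_b$ for small $\eta_0$. Assumption 3.3 follows, because $x/(x+s)\le(x/s)^b$ for $x,s>0$.

### D.2 A Biorthogonal System

**Lemma D.1.** There are functions $\chi_0,\dots,\chi_N$ on the unit sphere such that

1. $\mathbb E\chi_i\chi_j=\mathbb E\chi_i\sigma_j=0$ for $i\ne j$;
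2. $\chi_j\ge0$ wherever $\sigma_j>0$;
3. $\mathbb E\chi_j^2\lessapprox p$ and $\mathbb E\chi_j\sigma_j\ge\mathbb E\chi_j\sigma_j\sigma_0\gtrapprox p$.

Consequently, the smallest eigenvalue of $K$ is $\gtrapprox p$.

*Proof.* We first find a function $\chi$ supported in $[\eta-h,\eta+h]$ that equals $1$ on $[\eta-h,\eta]$, satisfies $\int\chi^2\le Ch$, and is orthogonal to all trigonometric polynomials of degree at most $d+1$.

Such a polynomial has the form $g(\eta+s)=\cos^{2d+2}(s/2)\,\tilde g(\tan(s/2))$, where $\tilde g$ is an algebraic polynomial of degree at most $2d+2$. By scaling and equivalence of norms, $\|\tilde g\|_{L^2[-t,0]}\le C\|\tilde g\|_{L^2[0,t]}$ for all $t>0$. So the functional $g\mapsto-\int_{\eta-h}^\eta g$ has norm at most $C\sqrt h$ with respect to $L^2[\eta,\eta+h]$. We take its Riesz representer as $\chi$ on $(\eta,\eta+h]$.

Put $\chi_j(w)=\chi(\angle(w,\hat z_j))$. Property 2 is immediate.

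For property 1, let $\beta=\angle(\hat z_i,\hat z_j)$, $t=\angle(w,\hat z_i)$ and $s=w\cdot\hat z_j$. Then
$$s=\cos t\cos\beta+\xi\sin t\sin\beta,$$
where $t$ and $\xi$ are independent, with densities proportional to $\sin^{d-2}t$ and $(1-\xi^2)^{(d-4)/2}$. The joint density of $(t,s)$ is therefore proportional to
$$\sin t\,\big[(\cos(t-\beta)-s)(s-\cos(t+\beta))\big]^{(d-4)/2},\qquad\cos(t+\beta)\le s\le\cos(t-\beta).$$
The exponent is an integer. Since $2h\le\beta\le\eta/2$, the range of $s$ contains $[\cos(\eta+h),\cos(\eta-h)]$ whenever $|t-\eta|\le h$.

For such $t$, integrate the density in $s$, either against $\chi(\arccos s)$, or against $(s-\cos\eta)^3$ over $[\cos\eta,\cos(t-\beta)]$. In both cases the result is a trigonometric polynomial in $t$ of degree at most $d+1$. Its integral against $\chi(t)$ vanishes, which proves property 1.

Next, $\mathbb E\chi_j^2\le C\eta^{d-2}h\le Cp$. For $j\neq0$, use the coordinates above with the pair $(\hat z_j,\hat z_0)$. The event $\{\eta-h\le t\le\eta-h/2,\ \xi\ge1/2\}$ has probability at least $c\eta^{d-2}h\gtrapprox p$. On it, $\beta\le t$ gives $\tan(\beta/2)\le\frac12\tan t$, and hence $w\cdot\hat z_0\ge\cos t$. Thus $\sigma_0\ge\sigma_j\ge c(\eta h)^3$ and $\chi_j=1$ on this event. For $j=0$, the same holds with the condition on $\xi$ omitted. Since $\sigma_0\le1$, property 3 follows.

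Finally, Bessel's inequality gives
$$x^\top Kx\ge\mathbb E\Big(\sum_jx_j\sigma_j\Big)^2\ge\sum_jx_j^2\,\frac{(\mathbb E\chi_j\sigma_j)^2}{\mathbb E\chi_j^2}\gtrapprox p|x|^2.\qquad∎$$

Since $p\gamma/N\asymp\lambda$, we can fix $\lambda_-\le\lambda$ with $\lambda_-\approx\lambda$ and $L\succeq4\lambda_-$. Let $K_M$ be the finite-width version of $K$, and let $\hat\nu$ be the empirical distribution of the inputs. We have $M\lambda_-\gg1$, and $n\nu_j\ge\gamma/(2\varrho^2)\gg1$. Lemma A.2 and Chernoff's bound therefore give, with high probability,
$$\tfrac12K\preceq K_M\preceq2K,\qquad\tfrac12\nu_j\le\hat\nu_j\le2\nu_j\quad\text{for all }j.\tag{D.2}$$
On this event, $\hat L=K_M\operatorname{diag}(\hat\nu)$ is self-adjoint on $L^2(\hat\nu)$, with spectrum in $[\lambda_-,4\lambda_1]$. Writing $|x|_K^2=x^\top K^{-1}x$, we also have
$$\|\hat L^{-1/2}x\|_n^2=x^\top K_M^{-1}x\asymp|x|_K^2,\qquad|f^*|_K^2=y^2/\lambda_1 .$$

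### D.3 Bounding the Bias from Below

Put $Q=I-\alpha\hat L$.

**Proposition D.2.** There is a deterministic $t_1\approx1/\lambda$ such that, with high probability,
$$\|Q^tf^*\|_n\gtrapprox\varrho\quad(t\le t_1),\qquad\|Q^tf^*\|_n\lessapprox\frac y{p(t+1)}+\varrho\quad(t\ge0).$$

*Proof.* **One neuron.** Let $X=\Phi_w\Phi_w^*f^*$, so that $\mathbb EX=\lambda_1f^*$. We have $X_j\ge\nu_0f_0^*\sigma_0\sigma_j$, and $X_j=0$ wherever $\sigma_j=0$. By Lemma D.1 and Cauchy–Schwarz,
$$Npy\lessapprox\mathbb E\sum_jX_j\chi_j\le\big(\mathbb E|X|_K^2\big)^{1/2}\Big(\sum_jK_{jj}\,\mathbb E\chi_j^2\Big)^{1/2}.$$
Hence $\mathbb E|X|_K^2\gtrapprox Ny^2$. Since $|\mathbb EX|_K^2=\lambda_1y^2$, the vector $Y=K^{-1/2}(X-\mathbb EX)$ also satisfies $\mathbb E|Y|^2\gtrapprox Ny^2$.

From $|\Phi_w^*f^*|\le\kappa y$ we get $|X_j|\le\kappa^2y$ and $\mathbb EXX^\top\preceq\kappa^2y^2K$. Thus $|Y|^2\lessapprox Ny^2/p$, and the covariance $\Gamma$ of $Y$ has norm at most $\kappa^2y^2$.

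**All neurons.** For $m=M/2$ independent copies of $Y$, the variable $|\sum_iY_i|^2$ has mean $m\mathbb E|Y|^2$ and variance at most $m\mathbb E|Y|^4+2m^2\operatorname{tr}\Gamma^2$. The variance divided by the squared mean is $\lessapprox1/(Mp)+1/N\ll1$. By Chebyshev's inequality, $x'=(L_M-L)f^*$ satisfies $|x'|_K^2\gtrapprox Ny^2/M$ with high probability. Moreover, $\mathbb E(x_j')^2\le Cpy^2/M$ for each $j$.

**The empirical weights.** Let $x''=(\hat L-L_M)f^*=K_Mg$, where $g_j=(\hat\nu_j-\nu_j)f_j^*$. By (D.2), $|x''|_K^2\le4g^\top Kg$, and
$$\mathbb E\,g^\top Kg\le\frac1n\sum_j\nu_j(f_j^*)^2K_{jj}\le\frac{Cy^2}M .$$
Also $(x''_j)^2\le K_{jj}|x''|_K^2$. By Markov's inequality, $\tilde x=x'+x''=\hat Lf^*-\lambda_1f^*$ satisfies, with high probability,
$$|\tilde x|_K^2\gtrapprox\frac{Ny^2}M,\qquad\tilde x_0^2\lessapprox\frac{py^2}M,\qquad\sum_{j\ge1}\nu_j\tilde x_j^2\lessapprox\frac{\gamma py^2}M=p^2\varrho^2 .$$

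**Removing the heavy atom.** Put $\hat\lambda=\lambda_1+\tilde x_0/f_0^*$ and $x=\hat Lf^*-\hat\lambda f^*$, so that $x_0=0$. Then $|\hat\lambda-\lambda_1|\lessapprox\sqrt{p/M}\ll p$, so $\hat\lambda\approx p$ and $|x-\tilde x|_K^2\lessapprox y^2/M$. Using $f_j^*\approx y$ and $N\gg1$, we conclude that
$$\|x\|_n^2\lessapprox p^2\varrho^2,\qquad\|\hat L^{-1/2}x\|_n^2\gtrapprox\frac{Ny^2}M\asymp\frac{p^2\varrho^2}\lambda.\tag{D.3}$$

**Conclusion.** By (D.3), there is a deterministic $\lambda_+\approx\lambda$ with $\|x\|_n^2/\lambda_+\le\frac12\|\hat L^{-1/2}x\|_n^2$. Let $\Pi$ be the spectral projection of $\hat L$ onto $[0,\lambda_+]$. Since
$$\|\hat L^{-1/2}x\|_n^2\le\frac{\|x\|_n^2}{\lambda_+}+\frac{\|\Pi x\|_n^2}{\lambda_-},$$
we obtain $\|\Pi x\|_n\gtrapprox p\varrho$. But $\Pi x=(\hat L-\hat\lambda)\Pi f^*$ and $\|\hat L-\hat\lambda\|\lessapprox p$. Thus $\|\Pi f^*\|_n\gtrapprox\varrho$, which gives the first claim with $t_1=\lceil1/\lambda_+\rceil$.

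The second claim follows from $f^*=(\hat Lf^*-x)/\hat\lambda$, from $\|Q^t\hat L\|\le C/(t+1)$, and from (D.3). ∎

### D.4 All Stopping Times

Let $\bar v_j$ be the mean of the labels observed at $z_j$, and put $\Xi=\bar v-f^*$. Given the inputs, the variables $\sqrt{n\hat\nu_j}\,\Xi_j$ are independent and centered, with variance $1/4$ and bounded fourth moments. Hence $\|\Xi\|_n\asymp\varrho$ with high probability. Define
$$\varepsilon'=\varrho\,(M\lambda)^{-1/4}\ll\varrho,\qquad T'=\Big\lceil\frac{\log(1/\varepsilon')}{\alpha\lambda_-}\Big\rceil\approx\frac1\lambda .$$
Then $\|Q^{T'}\|\le\varepsilon'$.

**The linearized iterates.** We have $\bar f_t=(I-Q^t)\bar v$, so $\bar f_t-f^*=-Q^tf^*+(I-Q^t)\Xi$. The label signs are independent of $Q$. By Hoeffding's inequality and a union bound, with high probability,
$$\big|\langle(I-Q^t)Q^tf^*,\Xi\rangle_n\big|\le\|Q^tf^*\|_n\frac{\log T}{\sqrt n}\qquad\text{for all }t\le T'.$$
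Therefore
$$\|\bar f_t-f^*\|_n^2\ge\tfrac12\|Q^tf^*\|_n^2+\|(I-Q^t)\Xi\|_n^2-\frac{2\log^2T}n .$$
For $t\le t_1$, the first term is $\gtrapprox\varrho^2$ by Proposition D.2. For $t\ge t_1$, the second is at least $(1-e^{-\alpha\lambda_-t_1})^2\|\Xi\|_n^2\gtrapprox\varrho^2$. Since $1/n\ll\varrho^2$,
$$\min_{t\le T'}\|\bar f_t-f^*\|_n\gtrapprox\varrho.\tag{D.4}$$

**The network up to time $T'$.** We apply Proposition B.1 with horizon $T'$, accuracy $\varepsilon'$, $B=1$ and $f^\circ=\bar v$. Condition 2 holds because $V^\circ=0$. By (D.1),
$$\|\hat L^{-1/2}\bar v\|_n^2\lessapprox y^2/p+\varrho^2/\lambda\ll1 .$$
This quantity bounds both $\|\bar q(t)\|^2$ and $\alpha\sum_t\|Q^t\bar v\|_n^2$. By Proposition D.2, condition 1 therefore holds with some $S\ge T'\varrho$ such that $S\lessapprox y/p+\varrho/\lambda$.

By (D.1), $S\ll\lambda^{-1/2}$, so $T'\varepsilon'\le S\le\sqrt{T'}$. Condition 3 holds because
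$$\frac{S\log T'}M\lessapprox\frac\varrho{\sqrt{Mp\gamma}}+\frac\varrho{M\lambda}\le\frac{2\varrho}{\sqrt{M\lambda}}\ll\varepsilon' .$$
Thus $\|f_t-\bar f_t\|_n\le\varepsilon'$ for $t\le T'$, and (D.4) holds with $f_t$ in place of $\bar f_t$. Moreover, $\|f_{T'}-\bar v\|_n\le2\varepsilon'$ and $\|\theta_{T'}-\theta_0\|\le3$, and every neuron is within $1/2$ of its starting point.

**The network after time $T'$.** We use a path length argument as in Oymak and Soltanolkotabi (2019). On the ball $\mathcal D=\{\|\theta-\theta_{T'}\|\le1/2\}$, all neurons lie in $\mathcal B$. On the convex set of such parameters, the Jacobian $D_\theta$ of $\theta\mapsto f_\theta\in L^2(\hat\nu)$ is $CM^{-1/2}$-Lipschitz. Also $D_{\theta_0}D_{\theta_0}^*=\hat L$. Since $M\lambda_-\gg1$, it follows that
$$\|D_\theta^*g\|\ge\tfrac12\sqrt{\lambda_-}\,\|g\|_n\qquad\text{for }\theta\in\mathcal D .$$

Our iteration is GD for the loss $\frac12\|f_\theta-\bar v\|_n^2$. On $\mathcal D$, its Hessian has norm at most $\kappa^2+o(1)\le1/\alpha$. Put $e_t=\|f_t-\bar v\|_n$. Whenever $\theta_t,\theta_{t+1}\in\mathcal D$, the descent lemma gives
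$$e_t^2-e_{t+1}^2\ge\alpha^{-1}\|\theta_{t+1}-\theta_t\|^2\ge\tfrac12\sqrt{\lambda_-}\,e_t\,\|\theta_{t+1}-\theta_t\| .$$
Hence $e_{t+1}\le e_t$ and $\|\theta_{t+1}-\theta_t\|\le4(e_t-e_{t+1})/\sqrt{\lambda_-}$.

As long as the iterates remain in $\mathcal D$, their total displacement from $\theta_{T'}$ is thus at most $8\varepsilon'/\sqrt{\lambda_-}\le1/4$. The next step has length at most $C\varepsilon'\le1/4$. By induction they never leave $\mathcal D$, and $e_t\le2\varepsilon'$ for all $t\ge T'$. For these times,
$$\|f_t-f^*\|_n\ge\|\Xi\|_n-2\varepsilon'\ge c\varrho .$$

Combining the two ranges of $t$ with (D.2) and (D.1), we have, with high probability,
$$\inf_{t\ge0}\|G_{\theta_t}-G^*\|\gtrapprox\varrho\gg T^{-r}.$$
This proves Theorem 3.6. ∎
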